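\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newcommand{\di}{\mathrm d}
\newcommand{\imi}{\mathrm i}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Which non-ergodic phases can the local resolvent display?\\
A classification for general hopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N\times N$ Hamiltonians made of independent on-site energies, whose density is continuous and positive with at most Cauchy tails, and of any independent hopping matrix whose row norms have bounded moments. We ask how the imaginary part of the local resolvent, sampled in a fixed energy window, can scale at broadening $N^{-\delta}$, $0\le\delta\le1$. A typical value $N^{-\phi(\delta)}$ is possible if and only if $\phi(0)=0$ and $\phi$ is non-decreasing and $1$-Lipschitz. Every such $\phi$ is produced by nested Rosenzweig-Porter matrices. Whenever $\phi$ exists, the eigenvectors occupy $N^{1-\phi(1)+o(1)}$ sites. We also find all possible exponents of the disorder-averaged moments of order $|q|<1/2$. For bounded hopping on graphs of bounded degree, including boxes in $\mathbb Z^d$, we prove the Mirlin-Fyodorov symmetry of the local density of states for $-1/2<q<3/2$: at every fixed energy, its moments of order $q$ and $1-q$ agree up to constant factors.
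\end{abstract}

An eigenstate of a disordered system can spread over a diverging number of sites and still miss almost all of them. This possibility was raised for interacting electrons in Fock space~\cite{AGKL}. Its simplest realisation is the generalised Rosenzweig-Porter (GRP) model~\cite{KKCA}, a diagonal random matrix perturbed by Gaussian entries of variance $N^{-\gamma}$. For $1<\gamma<2$ its eigenvectors occupy $N^{2-\gamma}$ sites, and they are by now understood rigorously and in great detail~\cite{vSW,Benigni,CEH,FSS}.

Facoetti, Vivo and Biroli~\cite{FVB} detected this phase through the local resolvent at broadening $\eta=N^{-\delta}$. Its typical imaginary part decreases like $\eta$ down to $\eta_c=N^{1-\gamma}$ and then stays constant, and the number of occupied sites is $N\eta_c$. They closed by observing that the phase proposed for the Bethe lattice in Ref.~\cite{ACIK} must be a different one. There the typical value starts by being of order one, and the local density of states becomes rough below the cross-over. This leaves two kinds of non-ergodic behaviour and suggests a question: \emph{what is the complete list?}

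In this work we answer the question at the level of exponents, allowing an essentially arbitrary hopping. We find necessary and sufficient conditions for the typical value and for the moments of order $|q|<1/2$. The two behaviours above give the two extremes of an infinite-dimensional family. We then go back from the resolvent to the eigenvectors, proving for general hopping relations that were argued heuristically in Refs.~\cite{ACIK,KAI,Monthus}.

The same analysis gives, for short-range hopping, the symmetry $q\to1-q$ of the local density of states in the range $-1/2<q<3/2$. This symmetry was derived for non-linear $\sigma$ models~\cite{MF}, traced to the uniform distribution of a reflection phase~\cite{SSF}, and extended to Anderson transitions by universality and field-theoretic arguments~\cite{MFME,GLMZ}. We know of no earlier proof for the Anderson model on $\mathbb Z^d$. The closest precedent for our classification is Ref.~\cite{KK}, which examines by the cavity method which fractal spectra occur in models of Rosenzweig-Porter type.

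\section*{The model}

Let $H=A+T$ be an $N\times N$ Hermitian matrix. The matrix $A$ is diagonal, with independent entries $a_i$ of density $p$. Throughout we assume that
\begin{equation}\label{eq:p}
p \text{ is continuous and } 0<p(a)\le \frac{C}{1+a^2}\ ,
\end{equation}
which covers Gaussian and Cauchy disorder of any fixed strength. The hopping $T$ is independent of $A$. We call it \emph{moderate} if
\begin{equation}
\sup_{N,i}\E\|Te_i\|^k<\infty\quad\text{for every }k\ .
\end{equation}
Examples are the GRP model with $\gamma\ge1$, normalised Gaussian band matrices, and bounded hopping on graphs of bounded degree.

Write $\lambda_k,\psi_k$ for the eigenvalues and normalised eigenvectors, $\mu_i$ for the spectral measure of site $i$, and $G(z)=(H-z)^{-1}$. Our object is
\begin{equation}\label{eq:rho}
\rho(\lambda,\eta)=\im G_{ii}(\lambda+\imi\eta)
=\sum_k\frac{\eta\,|\psi_k(i)|^2}{(\lambda_k-\lambda)^2+\eta^2}\ ,
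\qquad \rho_\delta=\rho(\lambda,N^{-\delta})\ .
\end{equation}
We fix a compact interval $J$ of positive length. The symbols $\PP$ and $\av{\cdot}$ refer to the disorder together with a uniform site $i$ and a uniform energy $\lambda\in J$. The average over the disorder alone is $\E$, and the average over $a_j$ alone is $\E_j$.

The letters $c,C$ denote positive constants independent of $N$ and $\eta$, and $\asymp$ is equality up to such factors. An event has \emph{overwhelming probability} if it fails with probability $O(N^{-k})$ for every $k$. In the constructions, $N$ runs over the powers of two.

\section*{The possible non-ergodic phases}

A \emph{profile} is a non-decreasing, $1$-Lipschitz function $\phi$ on $[0,1]$ with $\phi(0)=0$.

\begin{theorem}[Typical values]\label{th:typ}
Let $\phi:[0,1]\to\mathbb R$. There is a moderate hopping such that
\begin{equation}\label{eq:typ}
-\log_N\rho_\delta\to\phi(\delta)\quad\text{in probability, for every }\delta\in[0,1],
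\end{equation}
if and only if $\phi$ is a profile. The hopping can then be chosen with independent centred Gaussian entries (up to Hermiticity) and with all sites statistically equivalent.
\end{theorem}

Theorem~\ref{th:vec} below identifies $D=1-\phi(1)$ as the fractal dimension of the eigenvectors. The profiles with a given $D$ satisfy
\begin{equation}\label{eq:extremes}
\max(0,\delta-D)\le\phi(\delta)\le\min(\delta,1-D)\ .
\end{equation}
The upper bound is the GRP profile of Ref.~\cite{FVB}. The lower bound stays flat until its cross-over, as in the scenario of Ref.~\cite{ACIK}. Between them are phases with any number of cross-overs, and phases with none, such as $\phi(\delta)=(1-D)\delta$.

Fluctuations around the typical value are described by the moments.

\begin{theorem}[Moments]\label{th:mom}
Let $\Delta:(-\frac12,\frac12)\times[0,1]\to\mathbb R$. There is a moderate hopping with
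$\av{\rho_\delta^q}=N^{-\Delta(q,\delta)+o(1)}$ for all $(q,\delta)$ if and only if
\begin{itemize}
\item[(a)] for each $\delta$, the function $\Delta(\cdot,\delta)$ is concave, vanishes at $0$, and has slopes in $[0,\delta]$;
\item[(b)] for each $q\ne0$, the function $\Delta(q,\cdot)/q$ is a profile.
\end{itemize}
The hopping can then be chosen so that also $\av{\rho_\delta^{1-q}}=N^{-\Delta(q,\delta)+o(1)}$.
\end{theorem}

The examples for Theorem~\ref{th:mom} are random mixtures of those for Theorem~\ref{th:typ}, so their non-linearity in $q$ comes from rare samples. For short-range hopping, the symmetry in the last sentence of the theorem is automatic and needs no average over sites or energies.

\begin{theorem}[Symmetry]\label{th:sym}
Suppose that row $i$ of $T$ has at most $B$ non-zero entries, each of modulus at most $B$. For $-\frac12<q<\frac32$ there is $C=C(p,q,B)$ such that
\begin{equation}
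C^{-1}\le\frac{\E\,\rho(\lambda,\eta)^q}{\E\,\rho(\lambda,\eta)^{1-q}}\le C
\end{equation}
for all $N$, all $|\lambda|\le B$ and all $0<\eta\le1$.
\end{theorem}

Nothing is assumed about the phase. The theorem applies, for instance, at a mobility edge of the three-dimensional Anderson model with Gaussian disorder, with or without a magnetic field. Under~\eqref{eq:p} the range of $q$ is optimal, since for Cauchy disorder and $T=0$ the moment of order $-1/2$ diverges.

To describe the eigenvectors, let $\QQ$ be the probability measure on triples $(H,k,i)$ obtained by weighting the law of $H$ with $|\psi_k(i)|^2\mathbf 1\{\lambda_k\in J\}$. Under $\QQ$, the variable $w=|\psi_k(i)|^2$ is the size of the components that carry the norm, so $1/w$ measures the number of occupied sites. We also set
\[
Y_q(J)=\frac1N\,\E\sum_{\lambda_k\in J}\sum_i|\psi_k(i)|^{2q}\ .
\]

\begin{theorem}[Eigenvectors]\label{th:vec}
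Let $T$ be moderate.
\begin{itemize}
\item[(a)] For any deterministic $M_N>0$, the sequence $\log(N\rho_1/M_N)$ is tight under $\PP$ if and only if $\log(M_Nw)$ is tight under $\QQ$. The same holds with ``tight'' replaced by ``$o(\log N)$ in probability''. In particular, \eqref{eq:typ} implies $1/w=N^{1-\phi(1)+o(1)}$ in $\QQ$-probability.
\item[(b)] Let $J'$ be a compact interval containing $J$ in its interior. For $q>\frac12$,
\begin{equation}\label{eq:ipr}
N^{q-1-o(1)}\,Y_q(J)\le\av{\rho_1^q}\le N^{q-1+o(1)}\,Y_q(J')\ .
\end{equation}
The first inequality holds for all $q>0$.
\end{itemize}
\end{theorem}

\section*{Local resolvent statistics and on-site disorder}

We begin with deterministic inequalities. Let $\eta\le\eta'$, and let $d$ be the distance from $\lambda$ to the spectrum. Comparing the Lorentzians in~\eqref{eq:rho} term by term gives
\begin{gather}
\frac{\eta}{\eta'}\le\frac{\rho(\lambda,\eta)}{\rho(\lambda,\eta')}
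\le\min\Big\{\frac{\eta'}{\eta},\ \frac{\eta}{\eta'}\Big(1+\frac{\eta'^2}{d^2}\Big)\Big\}\ ,\label{eq:H1}\\
\rho(\lambda',\eta)\le2\Big(1+\frac{(\lambda-\lambda')^2}{\eta^2}\Big)\rho(\lambda,\eta)\ .\label{eq:H2}
\end{gather}
For $\eta'\le1$, cut $J$ into $\lceil|J|/\eta'\rceil$ equal intervals, which we call \emph{cells of size $\eta'$}. The function $\rho(\cdot,\eta+\eta')$ is the convolution of $\rho(\cdot,\eta)$ with the Poisson kernel of width $\eta'$. Hence, for $\lambda$ in a cell $K$,
\begin{equation}\label{eq:cell}
\rho(\lambda,\eta')\ge\tfrac12\rho(\lambda,\eta+\eta')\ge\frac{c}{|K|}\int_K\rho(x,\eta)\,\di x\ .
\end{equation}

Next we isolate $a_i$. Let $G^{(i)}$ be the resolvent of $H$ with site $i$ removed, and let $v$ be column $i$ of $T$ without its diagonal entry. For $z=\lambda+\imi\eta$, the Schur complement formula gives
\begin{equation}\label{eq:cavity}
G_{ii}=\frac1{a_i-\zeta}\ ,\qquad \zeta=z-T_{ii}+v^*G^{(i)}v\ ,\qquad
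\rho=\frac{y}{|a_i-\zeta|^2}\ ,
\end{equation}
where $y=\im\zeta>0$ and $\zeta$ does not depend on $a_i$. In particular $\E_i\rho\le\pi\|p\|_\infty$. This is the spectral averaging bound: $\E_i\mu_i$ has density at most $\|p\|_\infty$.

For any $n\times n$ matrix of the form $A+T$, the number $\cN(K)$ of eigenvalues in an interval $K$ then obeys the known estimate~\cite{CGK}
\begin{equation}\label{eq:count}
\E\,(\cN(K))_k\le(n\|p\|_\infty|K|)^k\ ,\qquad (x)_k=x(x-1)\cdots(x-k+1)\ .
\end{equation}
Indeed, interlacing gives $(\cN)_k\le\sum_i\mu_i(K)(\cN^{(i)})_{k-1}$, where $\cN^{(i)}$ refers to the minor. One averages over $a_i$ and iterates. The case $k=2$ also shows that the spectrum is almost surely simple.

Following the scattering picture of Ref.~\cite{SSF}, we now open the system at site $i$. Let $H^\circ$ be $H$ with $a_i$ replaced by $-\imi$, and put
\[
R=(H^\circ-z)^{-1}\ ,\qquad g=R_{ii}=-\frac1{\zeta+\imi}\ ,\qquad \epsilon=y|g|^2\ .
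\]
Note that $|g|\le1$. We have both $\im g=(y+1)|g|^2$ and $\im g=\eta\|Re_i\|^2+|g|^2$, so $\epsilon=\eta\|Re_i\|^2$. Moreover,
\begin{equation}\label{eq:row}
(T_{ii}-\imi-z)\,g+\sum_{j\ne i}T_{ij}R_{ji}=1\ .
\end{equation}
The Cauchy-Schwarz inequality applied to~\eqref{eq:row}, and $y\le|\zeta+\imi|^2$, give
\begin{equation}\label{eq:epsbounds}
\frac{\eta}{(1+|z|+\|Te_i\|)^2}\le\epsilon\le1\ .
\end{equation}

We shall use a decoupling lemma of the kind familiar from the fractional moment method~\cite{AM}. For $f(a)=(\alpha_1a+\alpha_0)/(a-\omega)$ with complex coefficients, define
\[
[f]=\Big(\frac{|\alpha_0|^2+|\alpha_1|^2}{1+|\omega|^2}\Big)^{1/2}.
\]

\begin{lemma}\label{lem:mob}
Let $a$ have density $p$, and let $0<r<1$. Then $r[f]\le|f(a)|\le[f]/r$ with probability at least $1-Cr$. If $f_1,f_2\not\equiv0$ and $|s_1|+|s_2|<1$, then
\[
\E\,|f_1(a)|^{s_1}|f_2(a)|^{s_2}\asymp[f_1]^{s_1}[f_2]^{s_2}\ .
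\]
The constants depend only on $p,s_1,s_2$.
\end{lemma}

\begin{proof}
Write $a=\tan\vartheta$. By~\eqref{eq:p}, $\vartheta$ has a bounded density. The ratio $|f(a)|/[f]$ is a quotient of two expressions $|u_1\sin\vartheta+u_0\cos\vartheta|$, with $u$ a unit vector of $\mathbb C^2$. Each is at most $1$. Each is below $r$ with probability at most $Cr$, because $\re u$ or $\im u$ has norm at least $1/\sqrt2$. This proves the first claim.

The largest of the four numbers $(|f_l(a)|/[f_l])^{\pm1}$ therefore exceeds $x$ with probability at most $C/x$. Its moments of order less than $1$ are bounded, which gives the upper bound. It is bounded by a constant with probability at least $1/2$, which gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:site}
For $|q|<\frac12$ and $L>1$,
\begin{equation}\label{eq:site}
\E_i\rho^q\asymp\epsilon^q\ ,\qquad
c_L\,\epsilon^q\,\mathbf 1\{|g|\ge1/L\}\le\E_i\rho^{1-q}\le C\epsilon^q\ .
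\end{equation}
\end{lemma}

\begin{proof}
The first relation is Lemma~\ref{lem:mob} for $f(a)=\sqrt y/(a-\zeta)$, since $1+|\zeta|^2\asymp|\zeta+\imi|^2$.

For the upper bound, split the integral over $a$. Where $|a-\zeta|\ge|\zeta+\imi|/4$, we have $\rho\le16\epsilon$, and $\epsilon^{1-q}\le\epsilon^q$. Elsewhere $|a+\imi|\ge3|\zeta+\imi|/4$, so $p(a)\le C|g|^2$. Since $\int_{\mathbb R}\rho^{1-q}\di a=C_qy^q$, this region contributes at most $C|g|^{2-2q}\epsilon^q\le C\epsilon^q$.

For the lower bound, assume $|g|\ge1/L$ and keep only $|a-\re\zeta|\le y$. There $p(a)\ge c_L$ and $\rho\ge1/(2y)$. The integral is at least $c_Ly^q$, and $\epsilon\le y\le L^2\epsilon$.
\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{th:typ} and~\ref{th:mom}]
Let $|q|<\frac12$. By~\eqref{eq:epsbounds} and~\eqref{eq:site}, $\av{\rho_0^q}\asymp1$. Hence $\Delta(q,0)=0$ and $\phi(0)=0$. By~\eqref{eq:H1}, both $\phi$ and $\Delta(q,\cdot)/q$ are $1$-Lipschitz.

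Let $\delta'<\delta$. By~\eqref{eq:cell}, $\rho_{\delta'}$ is at least $c$ times the conditional expectation of $\rho_\delta$ given $H$, $i$ and the cell containing $\lambda$. Markov's inequality gives $\PP(\rho_\delta>L\rho_{\delta'})\le C/L$, so $\phi$ is non-decreasing. Jensen's inequality gives $\av{\rho_{\delta'}^q}\ge c\av{\rho_\delta^q}$ for $q>0$, and $\av{\rho_{\delta'}^q}\le C\av{\rho_\delta^q}$ for $q<0$. So $\Delta(q,\cdot)/q$ is non-decreasing as well.

Concavity in $q$ is H\"older's inequality. Finally, for $q'<q$, eq.~\eqref{eq:epsbounds} yields
\[
\av{\epsilon^q}\le\av{\epsilon^{q'}}\le N^{(q-q')\delta+o(1)}\av{\epsilon^q}\ .
\]
Here we used that $T$ is moderate: for each $\kappa>0$, the event $\|Te_i\|>N^\kappa$ contributes less than any power of $N$, while $\av{\epsilon^q}\ge c/N$. By~\eqref{eq:site}, the slopes of $\Delta(\cdot,\delta)$ lie in $[0,\delta]$.
\end{proof}

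\section*{The symmetry of the moments}

By Lemma~\ref{lem:site}, the inequality $\E\rho^{1-q}\le C\,\E\rho^q$ holds for $|q|<\frac12$ and every hopping. Its converse can fail only if $\E\epsilon^q$ is dominated by configurations with $g$ close to zero. We exclude this by varying the energy of one neighbour of $i$.

\begin{proof}[Proof of Theorem~\ref{th:sym}]
We may take $|q|<\frac12$ and, by conditioning, $T$ deterministic. Fix $j\ne i$ and regard $R$ as a function of $a=a_j$. Block inversion at site $j$ gives
\[
R_{jj}=\frac1{a-\omega}\ ,\quad R_{ji}=\frac{\beta}{a-\omega}\ ,\quad
R_{ij}=\frac{\beta'}{a-\omega}\ ,\quad g=g_0+\frac{\beta\beta'}{a-\omega}\ ,\quad
Re_i=\frac{a\,u_1+u_0}{a-\omega}\ ,
\]
where the numbers $\omega,\beta,\beta',g_0$ and the vectors $u_0,u_1$ do not depend on $a$. A real quadratic polynomial that is non-negative on $\mathbb R$ can be written as $|\alpha_1a+\alpha_0|^2$. Hence $\epsilon=\eta\|Re_i\|^2=|f(a)|^2$ for a function $f$ of the type in Lemma~\ref{lem:mob}.

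We claim that
\begin{equation}\label{eq:key}
[R_{ji}]^2\le C[g]\ .
\end{equation}
The numerator of $g$ takes the value $\beta\beta'$ at $a=\omega$. By the Cauchy-Schwarz inequality, this gives $[R_{ji}][R_{ij}]\le[g]$. Also, the matrix $(R-R^*)/2\imi$ is positive semidefinite, so
\[
|R_{ji}|\le|R_{ij}|+2|R_{jj}|^{1/2}|g|^{1/2}\ .
\]
By Lemma~\ref{lem:mob}, there is a real $a$ at which each of these four moduli is comparable to its bracket. Since $[R_{jj}]\le1$, we get $[R_{ji}]\le C([R_{ij}]+[g]^{1/2})$. Multiplying by $[R_{ji}]$ gives $[R_{ji}]^2\le C([g]+[R_{ji}][g]^{1/2})$, and~\eqref{eq:key} follows.

Fix $0<\theta<1-2|q|$. Using Lemma~\ref{lem:mob} twice, with~\eqref{eq:key} in between,
\[
\E_j\big(\epsilon^q|R_{ji}|^\theta\big)\le C[f]^{2q}[g]^{\theta/2}
\le C\,\E_j\big(\epsilon^q|g|^{\theta/2}\big)\ .
\]
(If $R_{ji}\equiv0$, the first inequality is trivial.) By~\eqref{eq:row} we have $1\le C(|g|^\theta+\sum_j|R_{ji}|^\theta)$, where $j$ runs over the at most $B$ neighbours of $i$. Multiply by $\epsilon^q$, average, and use $|g|\le1$:
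\[
\E\epsilon^q\le C\,\E\big(\epsilon^q|g|^{\theta/2}\big)
\le CL^{-\theta/2}\,\E\epsilon^q+C\,\E\big(\epsilon^q\,\mathbf 1\{|g|\ge1/L\}\big)\ .
\]
By~\eqref{eq:epsbounds}, $\E\epsilon^q$ is finite. For a large constant $L$, the first term on the right can thus be absorbed on the left. Lemma~\ref{lem:site} now gives $\E\rho^q\asymp\E\epsilon^q\asymp\E\rho^{1-q}$.
\end{proof}

\section*{Dyson Brownian motion}

Our examples rest on the mechanism described in Ref.~\cite{FVB}: a weak Gaussian perturbation acts on the local resolvent as an extra broadening. We need this with a multiplicative error and for a non-diagonal initial matrix. Estimates of this type are known~\cite{BHY,vSW,vSWultra}. We include a proof, which follows the method of random characteristics of Ref.~\cite{vSW}.

Let $V$ be an $n\times n$ GUE matrix with $\E|V_{jk}|^2=1$. Fix $\kappa,\sigma>0$, and suppose that $n\le N$, $0<t\le N^{-\sigma}$ and $\eta_*=N^\kappa/n\le1$. Put
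\[
\mathcal D=\{\xi\in\mathbb C:\ \dist(\re\xi,J)\le1,\ \eta_*\le\im\xi\le2\}\ .
\]

\begin{lemma}\label{lem:dbm}
Let $X$ be a deterministic $n\times n$ Hermitian matrix such that $m_0(\xi)=n^{-1}\tr(X-\xi)^{-1}$ satisfies
\begin{equation}\label{eq:init}
\im m_0\ge c\ ,\qquad|m_0|\le C\log N\qquad\text{on }\mathcal D\ .
\end{equation}
Then with overwhelming probability, for all sites, all $\lambda\in J$ and all $\eta\in[\eta_*,1]$,
\begin{equation}\label{eq:dbm}
(\log N)^{-C}\le\frac{\rho^{\,X+\sqrt{t/n}\,V}(\lambda,\eta)}{\rho^{\,X}(\lambda,\eta+t)}\le(\log N)^{C}\ .
\end{equation}
\end{lemma}

\begin{proof}
Let $W_s$ be a Hermitian Brownian motion with $W_1$ distributed as $V$. Let $G_s$ be the resolvent of $X+W_s/\sqrt n$, and $m_s=n^{-1}\tr G_s$. For fixed $\xi\in\mathcal D$, solve
\begin{equation}\label{eq:char}
\dot z_s=-m_s(z_s)\ ,\qquad z_0=\xi\ ,
\end{equation}
until time $t$, or until $\eta_s=\im z_s$ reaches $\eta_*/2$.

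Let $P$ be one of the matrices $n^{-1}\mathbf 1$ and $e_ie_i^*$, and set $F_s=\tr PG_s(z_s)$. The It\^o drift of $G_s$ is $m_sG_s^2\,\di s$, and it is cancelled by~\eqref{eq:char}. So $F$ is a local martingale, with quadratic variation rate
\[
\frac1n\|G_sPG_s\|_{\rm HS}^2\le\frac1n\|G_sP^{1/2}\|_{\rm HS}^2\,\|P^{1/2}G_s\|_{\rm HS}^2
=\frac{(\im F_s)^2}{n\eta_s^2}\ .
\]
Stop also when $|F_s-F_0|=\frac12\im F_0$ for one of the $n+1$ choices of $P$. Until then $-\dot\eta_s\ge c/2$, so $\int\di s/(n\eta_s^2)\le C/(n\eta_*)=CN^{-\kappa}$. By the exponential martingale inequality, this last stopping rule is triggered with probability at most $Cn\exp(-cN^\kappa)$. We may therefore assume that it is not triggered for any starting point in an $N^{-10}$-net of $\mathcal D$ of polynomial size.

Given $z=\lambda+\imi\eta$, solve~\eqref{eq:char} backwards, path by path, from $z_t=z$. Since $\eta_s\im m_s\le1$, we have $\eta\le\eta_0\le\sqrt{1+2t}$. Since $|m_s|^2\le\im m_s/\eta_s=-\dot\eta_s/\eta_s$, we have $|z_0-z|^2\le t\log(2/\eta)\le1$. Thus $z_0\in\mathcal D$.

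Let $z'_s$ be the solution started from the nearest point of the net. The resolvent identity and the Cauchy-Schwarz inequality give
\[
|m_s(z_s)-m_s(z'_s)|\le\frac{|z_s-z'_s|}2
\Big(\frac{\im m_s(z_s)}{\eta_s}+\frac{\im m_s(z_s')}{\eta'_s}\Big)\ .
\]
Hence $|z_s-z'_s|\sqrt{\eta_s\eta'_s}$ does not increase, and $|z_s-z'_s|\le N^{-8}$. In particular $z'_s$ survives until time $t$, and
\[
\im (G_t(z))_{ii}\asymp\im (G_t(z'_t))_{ii}\asymp\im (G_0(z'_0))_{ii}\ .
\]
Finally, $z'_0-z'_t=\int_0^tm_s(z'_s)\di s$ has imaginary part at least $ct/2$ and modulus at most $Ct\log N$. So $\im z_0'\ge c(\eta+t)$ and $|z'_0-\lambda|\le C(\eta+t)\log N$. Eqs.~\eqref{eq:H1} and~\eqref{eq:H2} then give~\eqref{eq:dbm}.
\end{proof}

\section*{Resolvent of nested Rosenzweig-Porter matrices}

Fix exponents $0=b_0<\sigma_1<b_1<\dots<\sigma_\ell<b_\ell=1$. Let $n_r=2^{\lfloor b_r\log_2N\rfloor}$ and $t_r=N^{-\sigma_r}$. Let $H_0$ be a single on-site energy, and define
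\begin{equation}\label{eq:nested}
H_r=X_r+\sqrt{t_r/n_r}\,V_r\ .
\end{equation}
Here $X_r$ is the direct sum of $n_r/n_{r-1}$ independent copies of $H_{r-1}$, and $V_r$ is an independent GUE matrix of size $n_r$. For $\ell=1$ this is the GRP model with $\gamma=1+\sigma_1$. In general it is an ultrametric ensemble~\cite{FOR,vSWultra} with a few widely separated levels.

The hopping in $H_r$ has independent centred Gaussian entries, and all sites are equivalent. The variances in a row add up to at most $\Gamma=\sum_rt_r\le\ell N^{-\sigma_1}$. We show that each level inserts one plateau in the profile. Set
\[
\phi_r(\delta)=\Big|\,[0,\delta]\setminus\bigcup_{s\le r}[\sigma_s,b_s]\,\Big|\ .
\]

\begin{lemma}\label{lem:nested}
For $H=H_\ell$, $|q|<\frac12$ and $\delta\in[0,1]$, both $\av{\rho_\delta^q}$ and $\av{\rho_\delta^{1-q}}$ equal $N^{-q\phi_\ell(\delta)+o(1)}$.
\end{lemma}

\begin{proof}
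\emph{The mean density of states.} In any $H_r$, the vector $v$ of~\eqref{eq:cavity} has independent centred entries and is independent of $G^{(i)}$. We have $|v^*G^{(i)}v|\le v^*|G^{(i)}|v$, where $|G^{(i)}|$ is the matrix absolute value. For $\eta\ge1/N$, spectral averaging bounds the mean of each diagonal entry of $|G^{(i)}|$ by $C\log N$. Therefore
\begin{equation}\label{eq:zetasmall}
\E|\zeta-z|\le\sqrt\Gamma+C\,\Gamma\log N\to0\ .
\end{equation}
Lemma~\ref{lem:site} with $q=0$ gives $\E\rho\ge c$, uniformly for bounded $z$ with $\eta\ge1/N$.

\emph{The initial condition.} Fix $r\ge1$ and $0<\kappa<b_r$. Write $n=n_r$ and $n_-=n_{r-1}$. We check that $X_r$ satisfies~\eqref{eq:init} with overwhelming probability.

By~\eqref{eq:count}, an interval of length $\eta_*$ contains more than $Cn\eta_*$ eigenvalues with probability at most $\exp(-N^\kappa)$. Covering the $2$-neighbourhood of $J$ by such intervals gives $|m_0|\le C\log N$ on $\mathcal D$.

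At a point of $\mathcal D$ of height $\eta$, the quantity $n\im m_0$ is a sum of $n/n_-$ independent non-negative terms $Z$, one for each block. We have $\E Z\ge cn_-$. Cut the real line into intervals of length $\eta$, and use~\eqref{eq:count} for $k=1,2$ together with Minkowski's inequality. This gives $\E Z^2\le C(n_-^2+n_-/\eta)$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the sum falls below half of its mean with probability at most
\[
\exp\Big(-\frac{(\sum\E Z)^2}{8\sum\E Z^2}\Big)\le\exp\big(-c\min(n/n_-,\,n\eta)\big)\ .
\]
A net and eqs.~\eqref{eq:H1}, \eqref{eq:H2} extend the lower bound to all of $\mathcal D$.

\emph{The induction.} We prove for $H_r$ that
\begin{equation}\label{eq:ind}
\av{\rho_\delta^q}\le N^{-q\phi_r(\delta)+o(1)}\qquad\text{for all }|q|<\tfrac12,\ \delta\in[0,1]\ .
\end{equation}
By~\eqref{eq:epsbounds} and~\eqref{eq:site}, all these moments are $O(N)$. By H\"older's inequality, we may therefore restrict them to any event of overwhelming probability. For $r=0$ we have $\epsilon\asymp\eta$, so~\eqref{eq:ind} holds.

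Let $r\ge1$ and $\delta<b_r$. Apply Lemma~\ref{lem:dbm}, conditionally on $X_r$, with $\kappa<b_r-\delta$. It replaces $H_r$ by $H_{r-1}$ and $\delta$ by $\min(\delta,\sigma_r)$. Since $\phi_{r-1}(\min(\delta,\sigma_r))=\phi_r(\delta)$, we obtain~\eqref{eq:ind}. By~\eqref{eq:H1} it extends to $\delta=b_r$.

Now let $\delta>b_r$, $\eta=N^{-\delta}$ and $\eta'=1/n_r$. It suffices to show that
\begin{equation}\label{eq:below}
\av{\rho(\lambda,\eta)^q}\le N^{o(1)}(\eta/\eta')^q\,\av{\rho(\lambda,\eta')^q}\ .
\end{equation}
For $q<0$ this is the first inequality in~\eqref{eq:H1}. For $q>0$, let $K$ be a cell of size $\eta'$ and $K^+$ its $\eta'$-neighbourhood. By~\eqref{eq:H2}, $\rho(\cdot,\eta')$ is constant on $K$ up to bounded factors. Since $2q<1$,
\[
\frac1{|K|}\int_K\Big(1+\frac{\eta'^2}{d^2}\Big)^q\di\lambda\le C\big(1+\cN(K^+)\big)\ .
\]
By~\eqref{eq:count}, with overwhelming probability $\cN(K^+)\le\log N$ for all cells. The last bound in~\eqref{eq:H1} then gives~\eqref{eq:below}, and the induction is complete.

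\emph{The lower bounds.} Since $\av{\rho^q}\av{\rho^{-q}}\ge1$, eq.~\eqref{eq:ind} is an equality. By Lemma~\ref{lem:site}, the moments of $\epsilon$ have the same exponents. Markov's inequality, with both signs of $q$, gives $\epsilon=N^{-\phi_\ell(\delta)+o(1)}$ in probability. By~\eqref{eq:zetasmall}, there is a constant $L$ such that $|g|\ge1/L$ with probability tending to one. The second relation in~\eqref{eq:site} now gives the claim for $\av{\rho_\delta^{1-q}}$.
\end{proof}

To pass to general exponents we use a diagonal argument. The functions $-\log_N\av{\rho_\delta^q}$ and $-\log_N\av{\rho_\delta^{1-q}}$ are concave in $q$ and, by~\eqref{eq:H1}, uniformly Lipschitz in $\delta$. Their convergence to a continuous limit therefore needs to be checked only at rational $(q,\delta)$. Suppose that ensembles indexed by $k$ realise exponents $\Delta_k$ for both moments, and that $\Delta_k$ converges pointwise to a continuous $\Delta$. Taking $k=k(N)\to\infty$ slowly enough then realises $\Delta$ for both moments.

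\begin{proof}[Proof of sufficiency in Theorem~\ref{th:typ}]
Given a profile $\phi$, take $b_r=r/\ell$. Choose $\sigma_r\in(b_{r-1},b_r)$ within $\ell^{-2}$ of $b_{r-1}+\phi(b_r)-\phi(b_{r-1})$. Then $|\phi_\ell-\phi|\le2/\ell$. Let $\ell$ grow slowly with $N$, keeping $\Gamma\le1$, so that the Gaussian hopping is moderate. Lemma~\ref{lem:nested} and the diagonal argument give
\begin{equation}\label{eq:pure}
\av{\rho_\delta^q}=N^{-q\phi(\delta)+o(1)}\ ,\qquad
\av{\rho_\delta^{1-q}}=N^{-q\phi(\delta)+o(1)}\qquad(|q|<\tfrac12)\ .
\end{equation}
Markov's inequality with $q=\pm\frac14$ gives~\eqref{eq:typ}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{th:mom}]
Let $\Delta$ satisfy (a) and (b). For $I\ge0$ define
\[
\phi_I^-(\delta)=\max\Big\{0,\ \sup_{q>0}\frac{\Delta(q,\delta)-I}{q}\Big\}\ ,\qquad
\phi_I^+(\delta)=\min\Big\{\delta,\ \inf_{q<0}\frac{\Delta(q,\delta)-I}{q}\Big\}\ .
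\]
By (b), these are profiles. By (a), $\Delta/q$ is non-increasing in $q$ and lies in $[0,\delta]$, so $\phi_I^-\le\phi_I^+$. It follows from the definitions that $I+q\phi_I^\pm(\delta)\ge\Delta(q,\delta)$ for all $q$ and both signs.

Conversely, fix $\delta$ and $q_0\neq0$, and let $I+qx$ be a supporting line of $\Delta(\cdot,\delta)$ at $q_0$. By (a), $I\ge0$ and $0\le x\le\delta$. Hence $x=\phi_I^-(\delta)$ if $q_0>0$, and $x=\phi_I^+(\delta)$ if $q_0<0$. Since $\phi^-_I$ decreases and $\phi^+_I$ increases with $I$, we may approximate $I$ from above by rationals. We have shown that
\begin{equation}\label{eq:envelope}
\Delta(q,\delta)=\inf_{l\ge1}\big(I_l+q\,\phi^{(l)}(\delta)\big)
\end{equation}
for a sequence of numbers $I_l\ge0$, with $I_1=0$, and of profiles $\phi^{(l)}$.

For fixed $k$, draw $l\le k$ with probability proportional to $N^{-I_l}$, independently of $A$. Then use the hopping that gives~\eqref{eq:pure} for $\phi^{(l)}$. For both moments, this mixture has exponent $\min_{l\le k}(I_l+q\phi^{(l)})$. The moments of its row norms are bounded uniformly in $k$. The diagonal argument completes the proof.
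\end{proof}

\section*{From the local resolvent back to the eigenvectors}

A typical energy and an eigenvalue that is resonant with site $i$ are very different points of the spectrum. The self-energy $\zeta$, however, has comparable statistics at both. The formula behind this is the classical change of variables of rank-one perturbation theory, see Ref.~\cite{AW}.

\begin{proof}[Proof of Theorem~\ref{th:vec}]
(a) On the real axis, $\zeta(\lambda)$ is a real rational function with derivative $S=\zeta'(\lambda)\ge1$. By~\eqref{eq:cavity}, the atoms of $\mu_i$ are the solutions of $\zeta(\lambda)=a_i$, and their masses are $1/S$. Change variables from $a_i$ to $\lambda$ on each branch of $\zeta$. For any $F\ge0$ this gives
\begin{equation}\label{eq:change}
\frac1N\,\E\sum_{\lambda_k\in J}\sum_i|\psi_k(i)|^2F\big(|\psi_k(i)|^2\big)
=|J|\,\av{p(\zeta)F(1/S)}\ .
\end{equation}
Boole's identity~\cite{AW} states that the set of real $\lambda$ with $|v^*G^{(i)}(\lambda)v|>L$ has length $2\|v\|^2/L$. So $\zeta$ is tight under $\PP$. As $p$ is positive and continuous, $\av{p(\zeta)}\ge c$. For any measurable set $U$, eq.~\eqref{eq:change} then gives
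\[
c_L\big(\PP(S\in U)-\PP(|\zeta|>L)\big)\le\QQ(1/w\in U)\le C\,\PP(S\in U)\ .
\]
Thus $\log(S/M_N)$ is tight, or $o(\log N)$, under $\PP$ exactly when $\log(M_Nw)$ is so under $\QQ$.

It remains to show that $\log(N\rho_1/S)$ is tight. Differentiating~\eqref{eq:cavity} on the real axis gives $\sum_k|\psi_k(i)|^2/(\lambda_k-\lambda)^2=S/(a_i-\zeta)^2$. Comparing with~\eqref{eq:rho},
\[
\frac{1}{1+(Nd)^{-2}}\le\frac{N\rho_1}{S}\,(a_i-\zeta)^2\le1\ .
\]
There are $N$ eigenvalues, so $\PP(Nd\le r)\le2r/|J|$. Also $a_i-\zeta$ is tight, and $\PP(|a_i-\zeta|\le r)\le2r\|p\|_\infty$. This proves (a).

(b) Eq.~\eqref{eq:change} with $F=1$ shows that $J$ contains at least $cN$ eigenvalues on average. Hence $Y_q(J)\ge c\min(1,N^{1-q})$, and we may work on events of overwhelming probability. Cut $J$, and separately $J'$, into cells of size $1/N$. By~\eqref{eq:count}, with overwhelming probability every cell $K$ contains at most $\log N$ eigenvalues. Then
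\[
\mu_i(K)^q=N^{o(1)}\sum_{\lambda_k\in K}|\psi_k(i)|^{2q}\ .
\]
For $\lambda\in K$ we have $\rho_1\ge N\mu_i(K)/2$. This gives the first inequality in~\eqref{eq:ipr} for every $q>0$.

For the second, number the cells $K_l$ of $J'$ from left to right. For $\lambda\in J\cap K_l$,
\[
\rho_1\le\frac CN+CN\sum_{l'}\frac{\mu_i(K_{l'})}{1+(l-l')^2}\ .
\]
Use subadditivity if $\frac12<q\le1$, and Jensen's inequality if $q>1$. In both cases
\[
\int_J\rho_1^q\,\di\lambda\le CN^{-q}+CN^{q-1}\sum_l\mu_i(K_l)^q\ .
\]
After averaging, the first term is absorbed by the lower bound on $Y_q$, because $q>\frac12$.
\end{proof}

The restriction $q>\frac12$ in the second inequality cannot be dropped: for $T=0$ and $0<q<\frac12$, one has $Y_q\asymp1$ and $\av{\rho_1^q}\asymp N^{-q}$. For bounded hopping on graphs of bounded degree, Theorems~\ref{th:sym} and~\ref{th:vec} say what happens instead. For $|q|<\frac12$,
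\[
N^{-q-o(1)}\,Y_{1-q}(J)\le\av{\rho_1^q}\le N^{-q+o(1)}\,Y_{1-q}(J')\ .
\]
So the low moments of the local resolvent measure the eigenvector moments of order $1-q$. For the eigenvectors themselves we obtain one half of the Mirlin-Fyodorov relation,
\[
Y_q(J)\le N^{1-2q+o(1)}\,Y_{1-q}(J')\qquad(0<q<\tfrac12)\ .
\]
The example $T=0$ shows that the other half needs a further assumption.

\section*{Conclusion}

For on-site disorder satisfying~\eqref{eq:p} and moderate hopping, we have listed all possible exponents of the imaginary part of the local resolvent at broadening $N^{-\delta}$ in a fixed energy window, both for its typical value and for its averaged moments of order $|q|<\frac12$. Nesting and mixing Rosenzweig-Porter matrices is enough to reproduce all of them.

The rule that eigenvectors occupy $N\eta_c$ sites is tied to a single plateau ending at the level spacing. In general the number of sites is $N$ times the typical value of $\im G_{ii}$ at $\eta=1/N$. Equivalently,
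\[
D=\int_0^1\big(1-\phi'(\delta)\big)\,\di\delta\ ,
\]
so the fractal dimension collects a contribution from every energy scale on which the typical value decreases more slowly than $\eta$.

The examples constructed here have long-range hopping. We have not determined which profiles occur on graphs of bounded degree, nor which functions $\Delta$ occur when the hopping is deterministic. In those classes the conditions of Theorems~\ref{th:typ} and~\ref{th:mom} remain necessary for moderate hopping, and there may be others.

\end{document}
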